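# Time–Space Trade-offs for Collaborative Tree Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $k$ robots must traverse an unknown tree with $n\le N$ nodes and depth $D$, and return to its root. With unrestricted memory, $2n/k+O(D\log^2k)$ rounds are known to suffice. We ask how much memory a speed-up requires, when nodes have identifiers, robots communicate freely, and only the total number of stored bits is limited.

We prove that a team of fixed size with $N^{o(1)}$ bits needs $(2-o(1))n$ rounds on some tree of depth $o(n)$, even with randomization. One robot following the wall is just as fast, so the competitive ratio is at least $k-o(1)$. This assumes that the robots are not told which edge leads towards the root. If they are told, the ratio is still $\Omega(\sqrt k)$.

We also bound the trade-off from both sides. For large $N$ and a memory of $S=N^{1/\ell}$ bits, with $(k\log N)^8\le S\le N$, the optimal ratio in either model lies between $\Omega(\min\{k,2^\ell\}^c)$ and $\min\{2k,(\log N)^{O(\ell)}\}$, for an absolute constant $c>0$. The upper bound is achieved by a deterministic recursive algorithm.

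## 1 Introduction

**Problem setting.** In collaborative tree exploration [17], $k$ robots start at the root of an unknown tree and each moves along at most one edge per round. They must visit every node and come back. If the tree were known, the optimal runtime would be $\Theta(n/k+D)$. The competitive ratio compares an online algorithm with this optimum.

A single robot needs almost no memory: it follows the wall, and stops after $2(n-1)$ rounds when it recognizes the end of its tour. The fast algorithms for teams rely on a map, or on marks left throughout the tree. Cosson, Massoulié and Viennot [11] showed that their Breadth-First Depth-Next algorithm (BFDN) still works when each robot carries about $\Delta+D\log\Delta$ bits, where $\Delta$ is the maximum degree. That version also uses a planner at the root and flags at the nodes. We ask whether a large memory is necessary for parallelizing depth-first search.

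**Main results.** We consider trees with at most $N$ nodes, and give the team complete communication and $S$ bits of memory in total. In the *oriented* model, each robot also sees its depth and the edge towards the root. In the *unoriented* model it does not.

1. *No speed-up* (Theorem 1). In the unoriented model, for every $k$ and $\varepsilon$ there is $\delta>0$ such that, for large $N$, a team with $N^\delta$ bits needs $(2-\varepsilon)n$ expected rounds on some tree of depth at most $\varepsilon n/k$. The constant 2 is optimal.
2. *Lower bounds in both models* (Theorem 5). With $S=N^{1/\ell}\ge k$ bits, the ratio is $\Omega(\min\{k,2^\ell\}^c)$. It is $\Omega(\sqrt k)$ once $\ell\ge C\log^2k$.
3. *An algorithm* (Theorem 6). For integer $\ell\le\log N$, a memory of $O(kN^{1/\ell}\log^3N)$ bits suffices to explore in $(\log N)^{O(\ell)}(n/k+D)$ rounds.

For $(k\log N)^8\le S\le N$, the last two results determine the logarithm of the optimal ratio up to a factor $O(\log\log N)$ and an additive constant.

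The results have two limits. The algorithm beats a single robot only when $k$ exceeds $(\log N)^{O(\ell)}$. Also, the hard trees are deep, so they do not settle the memory needed when $D\le\sqrt n$.

**Useful context and related works.** Fraigniaud, Gąsieniec, Kowalski and Pelc [17] obtained the ratio $O(k/\log k)$, and proved a lower bound $\Omega(k)$ for robots that cannot communicate. Additive guarantees began with $2n/k+O((k+D)^k)$ [3], which BFDN improved to $2n/k+O(D^2\log k)$ [11]. After [7, 8], Cosson and Massoulié [10] reached $2n/k+O(D\log^2k)$. On the trees of Theorem 1, with $\varepsilon\le1/\log^2k$, their algorithm takes $O(n/k)$ rounds.

With unrestricted memory and communication, the known lower bounds on the ratio are $\Omega(\log k/\log\log k)$ for deterministic algorithms [14] and $\Omega(\log^2k)$ under asynchrony [9]. We know of no earlier lower bound for this problem in terms of memory.

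Memory has mostly been studied as a condition for exploration to be possible, in anonymous trees [12] and graphs [13]. Feinerman and Korman [16] relate memory to search time for non-communicating agents in the plane. The closest contrast with our result is parallel backtrack search, in which a processor can jump to a node that another processor names. There, constantly many words per processor give time $O(n/k+D\log k)$ on bounded-degree trees [19]. Theorem 5 rules this out for robots that must walk.

Our lower bound uses the Borodin–Cook union bound over memory states [2]. Recursive instances that are too large to be remembered appear in Edmonds's time–space trade-offs [15] for the jumping automata of Cook and Rackoff [6]. Those results count sequential moves in general graphs, whereas we must bound parallel time in trees.

Our algorithm borrows anchors from [11], recursion on teams from [11, 18], landmarks from space-bounded connectivity [4], and heavy paths from [20]. It composes experts algorithms across scales, as is done for metrical task systems [1].

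**Structure of paper.** Section 2 defines the model and the hard trees, and proves Theorem 1 from one lemma. Section 3 proves that lemma through a guessing game. Section 4 treats marks, oriented trees and larger memories. Section 5 gives the algorithm.

**Notations.** Logarithms are in base 2, and $[k]=\{1,\dots,k\}$. We assume $2\le k\le N$ and $n\ge2$. The number of nodes of a tree $X$ is $|X|$. The nodes *below* $v$ include $v$. Time intervals are sets of integers.

## 2 No speed-up with small memory

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1/2]$, $S\ge1$ and*
$$\log N\ \ge\ C\,\varepsilon^{-1}\log^2(k/\varepsilon)\,\log(Sk/\varepsilon).$$
*For every randomized algorithm with $k$ robots and $S$ bits in the unoriented model, there is a tree with $n\le N$ nodes, maximum degree 3 and depth $D\le\varepsilon n/k$ on which the expected runtime is at least $(2-\varepsilon)n$.*

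Cutting a depth-first tour into $k$ parts shows that the offline optimum is at most $2n/k+3D$. The competitive ratio is therefore at least $k(2-\varepsilon)/(2+3\varepsilon)$, while a single robot achieves ratio $k$.

**Exploration with bounded memory.** Nodes have distinct identifiers in $[N]$, and the edges at a node are numbered by ports. The *view* of a robot consists of the identifier and degree of its node and the port by which it last entered. In the oriented model it also contains the depth and the port towards the root.

One controller directs all robots. In each round it reads its $S$ bits of memory and the $k$ views. It then rewrites the memory and tells each robot to take a port or to stay. An invalid port means staying. The controller may depend on $k$ and $N$, and computation within a round is free. Nothing is written on the nodes.

In the lower bounds, the controller also receives the round number, the values $n$ and $D$, the identifiers of the neighbours of each robot, and a read-only random string.

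**The hard trees.** The construction has parameters $\theta\in(0,1]$, $\eta\in(0,1/2]$, $w\ge2$, $q\in[k]$ and $\beta\in\{1,1/2\}$. The value $\beta=1/2$ is for the oriented model. For a large absolute constant $C_0$, put
$$\lambda=\lceil4/\theta\rceil,\qquad J=\min\{j:(1+1/\lambda)^j\ge w\},\qquad R=\lceil C_0SkwJ/\eta\rceil,\qquad m=R^4.$$
Then $\lambda/2\le J\le\lambda\log w+1$.

A *gadget* is a tree with a left and a right terminal. Gadgets are put *in series* by joining the right terminal of each to the left terminal of the next. The gadget $G_0$ is a single node. The gadget $G_{j+1}$ is built from independent copies of $G_j$, called its *cells*, as follows.

- A *corridor* consists of $(\lambda-2)R$ cells in series.
- A *tripod* has a new centre node and three *legs*, each made of $R$ cells in series. The centre is joined to the right terminal of leg 1 and to the left terminals of legs 2 and 3. The other terminal of a leg is its *tip*.
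- A *window* consists of $m+1$ corridors alternating with $m$ tripods. Each tripod independently draws a pair $(x,y)$ of distinct legs. The tip of $x$ is joined to the right terminal of the preceding corridor, and the tip of $y$ to the left terminal of the next. The terminals of the window are the outer terminals of its end corridors.
- $G_{j+1}$ consists of $R$ windows in series.

If $\beta=1$, the pair $(x,y)$ is uniform among all six possibilities. If $\beta=1/2$, it is uniform in $\{(1,2),(1,3)\}$.

The tree $\mathcal T$ has a root joined to the left terminals of $q$ independent copies of $G_J$. Its nodes and identifiers are fixed in advance, and ports are ordered by the identifiers of the neighbours. Only the edges at the tips are random. Every node other than the root has degree at most 3.

**Crossings.** A *crossing* of a gadget $X$ is a time interval during which one robot stays in $X$ and goes from one terminal, called *near*, to the other, called *far*. When $\beta=1/2$, only the left-to-right direction is considered, here and in all that follows. If $g_X(t)$ robots are in $X$ at time $t$, the *cost* of the crossing is
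$$\sum_t g_X(t)^\theta,$$
summed over the interval. A lower bound on this cost says that $g$ robots gain at most a factor $g^\theta$.

### 2.1 Analysis of the construction and proof of Theorem 1

Let $n_j=|G_j|$, and let $d_j$ be the number of nodes on the path between the terminals of $G_j$. Define
$$Q=(1-1/R)(\lambda+\beta)R^5,\qquad c_0=1,\qquad c_{j+1}=(R-k-5w)\,Q\,c_j.$$

**Claim 1.** *The tree $\mathcal T$ has depth $d_J$ and $n\le R^{8J}$ nodes. We have $c_j\le n_j\le2wd_j$ for $j\le J$, and $n_J\ge wd_J/2$. If $\beta=1$ then $c_J\ge(1-\eta)n_J$. If $\beta=1/2$ then $c_J\ge\sqrt w\,d_J/2$.*

*Proof.* The three legs of a tripod have equal lengths. By induction, no node of $G_j$ is farther from a terminal than the other terminal is. This gives the depth. Counting cells and centres,
$$n_{j+1}=R\big[(m(\lambda+1)+\lambda-2)Rn_j+m\big],\qquad d_{j+1}=R\big[(m\lambda+\lambda-2)Rd_j+m\big].$$
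So $n_{j+1}/n_j$ and $d_{j+1}/d_j$ equal $R^6(\lambda+1)$ and $R^6\lambda$, up to factors in $[1,1+1/R]$. Likewise $c_{j+1}/c_j$ equals $R^6(\lambda+\beta)$, up to a factor in $[1-(k+5w+1)/R,\,1]$.

By the choice of $R$, each product of such factors over at most $J$ levels lies within $1\pm\eta/4$. The claim follows from $w\le(1+1/\lambda)^J\le5w/4$, from $(1+1/(2\lambda))^2\ge1+1/\lambda$, and from $R\ge\max\{2\lambda+2,\,q+1\}$. ∎

**Proposition 2.** *Fix a deterministic algorithm with $S$ bits. With probability at least $1-\eta$ over $\mathcal T$, for all $j\le J$, every crossing of a copy of $G_j$ that ends by time $2n$ costs at least $c_j$.*

The statement includes gadgets that have been crossed before, which is where the memory bound matters.

Given a direction, the *near side* of a window $W$ is the component of $\mathcal T-W$ adjacent to its near terminal. A *passage* of $W$ is an interval $(s,t]$ such that:

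- $W$ is empty at time $s$;
- $t$ is the first later time at which a robot is at the far terminal;
- every robot that is in $W$ at some time of $(s,t]$ is on the near side at time $s$.

The robots in the last condition are the *visitors*. The next lemma is proved in Section 3.

**Lemma 3.** *With probability at least $1-\eta$, the following holds for every passage $(s,t]$, with $t\le2n$, of a window of any copy of any $G_{j+1}$. If the passage has $g$ visitors, and all crossings of the window's cells within $(s,t]$ cost at least $c_j$, then $t-s\ge Qc_j/g^\theta$.*

*Proof of Proposition 2.* Assume the event of Lemma 3 and use induction on $j$. The case $j=0$ is immediate. Let robot $r$ cross a copy $X$ of $G_{j+1}$, starting at time $s_1$. Number the windows $W_1,\dots,W_R$ from near to far.

Other robots may already be inside $X$. To deal with them we maintain a set $A$, initially $\{r\}$. For $h=2,\dots,R$, let $s_h$ be the first time from $s_{h-1}$ on at which

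(a) a robot outside $A$ is in $W_h$, or

(b) a robot of $A$ is at the far terminal of $W_h$.

If (a) holds at time $s_h$, add one such robot to $A$. Otherwise call $h$ *clean*.

By induction on $h$, all robots of $A$ are on the near side of $W_h$ at time $s_{h-1}$. Since $r\in A$, all the times $s_h$ lie within the crossing. For clean $h$, the interval $(s_{h-1},s_h]$ is a passage of $W_h$. At most $k-1$ indices are not clean. So at least $R-k-5w$ clean indices have $2w$ or more windows of $X$ on each side.

Take such an index, with $g$ visitors. If they all stay in $X$ throughout the passage, then $g_X\ge g$, and by Lemma 3 the passage contributes at least $Qc_j$ to the cost. Otherwise some visitor travels between $W_h$ and the outside of $X$. The passage then lasts at least
$$2w\,d_{j+1}/R\ \ge\ n_{j+1}/R\ \ge\ Qc_j$$
rounds. Each round contributes at least 1, because $r$ is in $X$.

The passages are disjoint, so the total cost is at least $c_{j+1}$. ∎

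*Proof of Theorem 1.* Take $\beta=q=1$, $\eta=\varepsilon/10$, $\theta=\eta/\log k$ and $w=2k/\varepsilon$. Claim 1 gives $D\le\varepsilon n/k$. It also gives $\log n\le8J\log R\le\log N$ when $C$ is large enough.

Fix the random string, and let $\mathsf T$ be the runtime. Some robot goes from the root to the right terminal of $G_J$ and back. This yields two crossings within $[1,\mathsf T-1]$ that share at most one instant. On the event of Proposition 2, either $\mathsf T>2n$ or
$$\mathsf T\ \ge\ 2c_J/k^\theta\ \ge\ 2(1-\eta)^2(n-1).$$
Hence $\mathbb E\,\mathsf T\ge2(1-\eta)^4n\ge(2-\varepsilon)n$. Averaging over the random string shows that some fixed tree satisfies this bound. ∎

## 3 A guessing game at the tripods

At a tripod, the team does not know which leg leads onward. It can try both legs, but then one of its two groups holds at most half of the robots. That group is slower in the next corridor, so it gains nothing by running ahead. We make this precise by following the median robot.

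**Game description.** Fix a deterministic algorithm. A *configuration* consists of a round number in $[0,2n]$, a memory content, and the position and entry port of each robot. Together with the tree, it determines all later moves.

Fix a window $W$, a direction, a set $P$ of $g\ge1$ robots, and a configuration in which $W$ is empty. Run the algorithm from this configuration, whether or not it occurs in the real execution.

Number the tripods of $W$ from near to far. The *entrance* of a tripod is the leg joined to the corridor on its near side. The other two legs are its *candidates*, and one of them is the *exit*. Let $\zeta$ be the first time a robot is at the far terminal of $W$. Let $\tau_i$ be the first time a robot is at the tip of a candidate of tripod $i$. These times may be infinite.

**The penalty.** Suppose $\tau_i<\zeta$. For each candidate $x$, define the *lag* of a robot of $P$ from its position at time $\tau_i$, counting cells from the centre:
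$$\delta_x=\begin{cases}R-y&\text{if it is in cell }y\text{ of }x,\\ R+y-1&\text{if it is in cell }y\text{ of the other candidate and }\beta=1,\\ R&\text{otherwise.}\end{cases}$$
Lags lie in $[0,2R]$, and the two lags of a robot sum to at least $2\beta R-1$.

Let $\xi_x$ be the $(\lfloor g/2\rfloor+1)$-th smallest of the $g$ lags for $x$. The penalty $Z_i$ is $\xi_x$ for the exit $x$. If $\tau_i\ge\zeta$, put $Z_i=2R$.

**Lemma 4.** $\ \Pr\big[\sum_{i<m}Z_i<(m-1)(\beta R-1)\big]\le e^{-R^2/9}$.

*Proof.* Condition on all random choices except the pairs drawn by the $m$ tripods of $W$. Let $\mathcal F_i$ be generated by the pairs of tripods $1,\dots,i-1$ and the entrance of tripod $i$.

The remaining choices affect views only at the two candidate tips of tripod $i$ and in the part of $W$ beyond its exit. That part can be entered only through the exit tip or the far terminal. So the positions up to time $\min\{\tau_i,\zeta\}$ are determined by $\mathcal F_i$. In particular, $Z_i$ is $\mathcal F_{i+1}$-measurable. Given $\mathcal F_i$, the exit is uniform among the candidates $x,x'$.

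Suppose $\tau_i<\zeta$. More than half of $P$ satisfies $\delta_x\le\xi_x$, and more than half satisfies $\delta_{x'}\le\xi_{x'}$. Some robot satisfies both, so $\xi_x+\xi_{x'}\ge2\beta R-1$.

Thus $\mathbb E[Z_i\mid\mathcal F_i]\ge\beta R-1/2$ in all cases. Since $Z_i\in[0,2R]$, the Azuma–Hoeffding inequality bounds the probability by $\exp(-(m-1)/(8R^2))$. ∎

### 3.1 Connection to passages

*Proof of Lemma 3.* There are at most $(2n+1)2^Sn^{2k}$ configurations, $2^k$ sets $P$, $n$ windows and two directions. Since $n\le R^{8J}$, there are $2^{O(R\log R)}$ games in all. For large $C_0$, Lemma 4 shows that with probability at least $1-\eta$ every game satisfies
$$\sum_{i<m}Z_i\ge(m-1)(\beta R-1).\tag{1}$$

Consider a passage as in Lemma 3, and the game given by its visitors and the configuration at time $s$. We have $s<\tau_1<\dots<\tau_m<t$. Put $u=c_j/g^\theta$. Every crossing of a cell during the passage occupies at least $u$ instants. If the cell holds at most $g/2$ robots throughout the crossing, it occupies at least $2^\theta u$ instants. We show that
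$$\tau_{i+1}-\tau_i\ \ge\ (\lambda R-1+Z_i)\,u.\tag{2}$$

Let $r$ be a robot that reaches a candidate tip of tripod $i+1$ at time $\tau_{i+1}$. During $(\tau_i,\tau_{i+1}]$ it crosses a corridor and two legs, that is, $\lambda R$ cells $Y_1,\dots,Y_{\lambda R}$ in succession.

Suppose first that during each of these crossings the cell holds at most $g/2$ robots. Then
$$\tau_{i+1}-\tau_i\ge2^\theta\lambda Ru\ge(1+\theta/2)\lambda Ru\ge(\lambda R+2R)u,$$
which gives (2).

Otherwise, at some time $t^*$ of the crossing of some $Y_h$, that cell holds more than $g/2$ visitors. One of them has lag at least $Z_i$ for the exit. At time $\tau_i$ it had not passed the exit tip. So during $(\tau_i,t^*)$ it crossed at least $Z_i$ cells of the tripod, and then $Y_1,\dots,Y_{h-1}$. After $t^*$, robot $r$ crosses $Y_{h+1},\dots,Y_{\lambda R}$. These are at least $Z_i+\lambda R-1$ disjoint crossings, which again gives (2).

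Summing (2) over $i<m$ and using (1),
$$t-s\ \ge\ (m-1)\big((\lambda+\beta)R-2\big)u\ \ge\ Qu.\qquad∎$$

## 4 Extensions of the lower bound to alternative settings

### 4.1 Marks and restricted communication

The controller can simulate private memories and any communication rule. It can also simulate pebbles and whiteboards, by storing each non-blank node's identifier together with its content. A protocol that never stores more than $S'\ge k$ bits in total is simulated with $O(S'\log N)$ bits. Up to this factor, our lower bounds apply to total storage, wherever it is kept.

### 4.2 Oriented trees and larger memories

For a given algorithm, take the largest ratio of its expected runtime to $n/k+D$, over all trees with at most $N$ nodes. Let $\rho(N,k,S)$ be the infimum of this quantity over algorithms with $S$ bits.

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds in both models. If $S\ge k$ and $\ell=\log N/\log S$, then*
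$$\rho(N,k,S)\ge c\min\{k,2^\ell\}^c.$$
*If moreover $\ell\ge C\log^2k$, then $\rho(N,k,S)\ge\sqrt k/48$.*

*Proof.* Take $\beta=\eta=1/2$, $2\le w\le k$, $q=\lceil k/w\rceil$ and $\theta\in\{1/4,\,1/\log k\}$. For $\beta=1/2$, the depth of a node does not depend on the random choices. The oriented view is thus determined by the identifiers that a robot sees, and Proposition 2 applies to the oriented model.

Here $\log R=O(\log S)$. So $n\le N$ whenever $\ell\ge C_1\theta^{-1}\log w$, for an absolute constant $C_1$.

Each of the $q$ copies $X$ of $G_J$ must be crossed. On the event of Proposition 2, if $\mathsf T\le2n$, concavity gives
$$qc_J\le\sum_{t=1}^{\mathsf T}\sum_Xg_X(t)^\theta\le\mathsf T\,q\,(k/q)^\theta\le\mathsf T\,q\,w^\theta.$$
Hence $\mathsf T\ge c_J/w^\theta$, which also holds if $\mathsf T>2n$. By Claim 1, $c_J\ge\sqrt w\,d_J/2$ and $n/k+D\le6d_J$. Averaging as before,
$$\rho\ge w^{1/2-\theta}/24.$$

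For the first bound, choose $\theta=1/4$ and $w=\min\{k,2^{\ell/(4C_1)}\}$. If this $w$ is less than 2, the bound follows from $\rho\ge1$. For the second, choose $\theta=1/\log k$ and $w=k$. ∎

## 5 A recursive algorithm with small memory

**Theorem 6.** *Let $N\ge4$ and let $1\le\ell\le\log N$ be an integer. In the unoriented model, a deterministic algorithm with $O(kN^{1/\ell}\log^3N)$ bits explores every tree with $n\le N$ nodes and depth $D$ in $(\log N)^{O(\ell)}(n/k+D)$ rounds. It does not need to know $n$ or $D$.*

**Corollary 7.** *In both models, for large $N$, $(k\log N)^8\le S\le N$ and $\ell=\log N/\log S$,*
$$c\min\{k,2^\ell\}^c\ \le\ \rho(N,k,S)\ \le\ \min\{2k,(\log N)^{O(\ell)}\}.$$

The corollary follows from Theorem 5 and from Theorem 6 with parameter $\lceil2\ell\rceil$.

The algorithm remembers only a few nodes of each explored path. It travels between them by exploring the forgotten part again, recursively. This is affordable only if robots travel in large groups and rarely, and most of the work goes into arranging that.

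**Regions.** Replace each node of degree $\delta$ by a virtual balanced binary tree with $\delta$ leaves, one per port. The resulting tree has maximum degree 3, at most $4n$ nodes and depth $O(D\log N)$. A virtual position takes $O(\log N)$ bits. We work in this tree.

A *region* is a subtree $X$ for which the controller can tell which ports stay inside $X$. It is rooted at a node $a$, and every node has at most two children. The *wall walk* of $X$ leaves each node by the port of $X$ that cyclically follows the entry port. It tours each subtree contiguously, and it can be retraced using a counter.

**The recursion.** Let $B=\lceil N^{1/\ell}\rceil$ and $N_j=16B^j$. Let $L=\lceil C_2\log N\rceil$, for a large constant $C_2$.

The procedure $\mathtt{CROSS}_j$ receives a region $X$ with $|X|\le N_j$, two nodes $a,b$ of degree 1 in $X$, a group of $g$ robots at $a$, and an integer $H$ such that
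$$|X|\le gH\qquad\text{and}\qquad X\text{ has height at most }H.\tag{3}$$
It brings all $g$ robots to $b$ within $\mu_jH$ rounds. We may assume $H\le8N$. The wall walk gives $\mu_0=32$. It also handles any group with $g<48L^3$, within $96L^3H$ rounds.

**Proposition 8.** *Given $\mathtt{CROSS}_{j-1}$, there is a procedure $\mathtt{SURVEY}_j$ for $|X|\le N_j$, $g\ge48L^3$, $H\le8N$ and an optional leaf $b$, with the following properties.*

- *It takes $L^{O(1)}\mu_{j-1}H$ rounds and ends with all robots at $a$.*
- *It reports success only if all nodes of $X$ have been visited.*
- *Under (3) it succeeds, and the robots can then be brought to $b$ within the same time bound.*
- *Apart from recursive calls, it stores $O(g(B+L))$ words of $O(\log N)$ bits.*

We prove this in the next three subsections, writing $\mu=\mu_{j-1}$.

### 5.1 The active tree and its summary

For a node $v$ with two children, let $s_v$ be the size of its smallest child subtree that avoids $b$. For other nodes, let $s_v=0$. A node lies in the smaller child subtree of at most $\log|X|$ ancestors, and the subtrees hanging from the path to $b$ are disjoint. Hence
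$$\sum_v(1+s_v)\le L|X|.\tag{4}$$

The procedure grows an *active tree*, initially $\{a\}$. Its childless nodes are *anchors*, and its nodes with two active children are *forks*. Each fork is held by one robot, its *sentinel*, so there are at most $g+1$ anchors. Two operations change the active tree.

- **Expansion.** A robot at an anchor visits its children in $X$ and comes back. The children become active. If there are two, the robot becomes the sentinel.
- **$\mathtt{TEST}(h)$.** The sentinel of each fork $v$ follows the wall walk of $X$ into each child subtree for at most $2h$ moves, retracing its steps if necessary. If $s_v\le h$, a child subtree of size $s_v$ avoiding $b$ is *pruned*. Among nested pruned subtrees, only the outermost counts. Its nodes leave the active tree, and the robots inside follow the wall walk to $v$. Their sentinel duties end, as does that of the robot at $v$. All this takes $O(h)$ rounds.

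All active or pruned nodes have been visited. Every other node is a proper descendant of an anchor. The maximal pruned subtrees are called *side trees*. For an active node $v$, let $z(v)$ be the number of nodes below $v$ that are either pruned, or active and not anchors.

**What is stored.** A side tree with more than $\sigma=N_{j-1}/(8g)$ nodes is *sealed*: its port is stored, and recursive calls ignore that port. There are at most $8gB$ sealed side trees.

The active tree is stored through *landmarks*. The mandatory landmarks are $a$, the anchors, the forks, the nodes where robots wait, and the roots of the $O(gL)$ tasks defined below. For each landmark we store the size of its side tree, if it has one. For each segment between consecutive landmarks we store its end ports, its length, its seals, the total size of its side trees, and its *weight*. The weight counts the segment's interior nodes and their unsealed side trees.

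A landmark that is no longer mandatory is dropped whenever the merged segment would have weight at most $N_{j-1}/4$. A node contributes to at most two such merged weights, so at most $8B$ non-mandatory landmarks remain. The summary therefore takes $O(g(B+L))$ words.

**Claim 2.** *Let $P$ be an active path from a landmark to a landmark below it. Let $z(P)$ be its length plus the sizes of the side trees at its interior nodes. Suppose that its length and each of these sizes are at most $h$, and that $z(P)\le4rh$ with $1\le r\le g$. Then $r$ robots can go from either end of $P$ to the other in $O(\mu h)$ rounds.*

*Proof.* A *piece* is a subpath between landmarks, together with the unsealed side trees at its interior nodes. The summary makes every piece a region.

A piece with one segment has at most $N_{j-1}/2$ nodes. Each further segment adds at most $N_{j-1}/4+1+\sigma\le N_{j-1}/2$ nodes. So $P$ can be cut greedily into pieces of at most $N_{j-1}$ nodes, all but the last having more than $N_{j-1}/2$. Their sizes sum to at most $2z(P)$.

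Apply $\mathtt{CROSS}_{j-1}$ to each piece $Y$ in turn. If its subpath has length $l_Y$, then (3) holds with
$$H_Y=\lceil|Y|/r\rceil+l_Y+\lfloor\min\{\sigma,h\}\rfloor.$$
There are at most $1+4z(P)/N_{j-1}$ pieces, so $\sum_YH_Y\le2z(P)/r+3h+z(P)/(2g)=O(h)$. ∎

**Claim 3.** *Let $r\ge1$ non-sentinel robots stand at a landmark $v$, with $z(v)\le rh$. Suppose that the active tree below $v$ has height at most $h$, and that its side trees have at most $h$ nodes each. In $O(L\mu h)$ rounds, any other non-sentinel robots can be moved from $v$ to prescribed landmarks below $v$, or from such landmarks to $v$. The $r$ robots end at $v$.*

*Proof.* Split the active edges below $v$ into paths. At a fork, the current path continues towards the child with more anchors, and the other edge starts a path of the next generation. There are at most $L$ generations, and $\sum_Pz(P)\le2z(v)$. Give each path $P$ a crew of $\lfloor z(P)/(2h)\rfloor$ of the $r$ robots.

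Process the generations from first to last going down, then from last to first going up. The paths of one generation are handled in parallel. A non-empty crew travels along its path by Claim 2.

Each crew member visits every node of its path. So a passenger can copy the moves of a designated member, from their first meeting until it reaches its stop. Crews of later generations travel as passengers to and from their own paths.

If the crew of $P$ is empty, then $z(P)<2h$. Passengers then follow the wall walk of $P$ and its interior side trees, in $O(h)$ rounds. ∎

### 5.2 Allocating the robots

Let $\alpha=6L$, and let $\Lambda$ be the least power of two with $\Lambda\ge64L^5$. Let $I$ be the least integer with $2^I\ge96L^4H$. For large $C_2$ we have $I+1\le L$. The procedure runs for $M=\Lambda2^I$ *steps*, each of which may take many rounds.

**Tasks.** For each *rank* $\nu\in\{0,\dots,I\}$, cut the steps into *lifetimes* of $\Lambda2^\nu$ steps. Cut each lifetime into $\Lambda$ *epochs* of $2^\nu$ steps. At the start of a lifetime, one *task* of rank $\nu$ is created at every anchor, which becomes its *root*. A task is *live* until its lifetime ends or its root is pruned.

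The *children* of a task are the tasks of rank $\nu-1$ created below its root during its lifetime. There is one for the first half of the lifetime, and at most $g+1$ for the second half. There is a single task of rank $I$, the *top* task.

**Loads and shares.** Let $K$ be a live task of rank $\nu$. Let $f_K$ be the number of anchors below its root and $z_K$ the value of $z$ at its root, both measured at the start of its current epoch. Define its own load and its total load by
$$o_K=f_K+z_K/2^\nu,\qquad y_K=o_K+\sum_{\text{live children }K'}y_{K'}.$$

During each epoch, $K$ gives its current children positive weights $p_{K'}$ that sum to 1. The *share* of the top task is $g$, and the share of a child is $g_{K'}=p_{K'}g_K$. The *pressure* of a live task is
$$\gamma_K=\min\{1,\alpha y_K/g_K\}.$$
A task whose root is pruned has pressure 0. At every step, each live task satisfies
$$\sum_{K'}p_{K'}\gamma_{K'}\le\gamma_K.\tag{5}$$

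In the first half of the lifetime, the only child has weight 1. In the second half we use the exponentially weighted forecaster [5, Theorem 2.2]. For $E$ experts and any sequence of $U$ gain vectors in $[0,1]^E$, its total weighted gain is at least that of every expert minus $\sqrt{(U/2)\ln E}$. Its weights depend only on the past cumulative gains.

Here the experts are the children and $U=\Lambda/2$. A child's gain in an epoch is its average pressure, each pressure being first rounded down to a multiple of $1/\Lambda$. This takes $O(1)$ words per task.

Let $K'$ be a child of a task $K$ of rank $\nu$ whose root is not pruned. Summing over the lifetime of $K'$, inequality (5) and the forecaster's guarantee give
$$\sum_t\gamma_{K'}(t)\le\sum_t\gamma_K(t)+2^\nu\sqrt{\Lambda L}.\tag{6}$$

**Teams.** The *team* of the top task consists of all $g$ robots. The team of any other task consists of the robots sent to it at the start of its parent's current epoch, and may be empty. These robots remain members of the parent's team. A team of $\kappa$ robots sets aside a *reserve* of $\lceil\kappa/\alpha\rceil$ members, used only for transport by Claim 3.

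- **$\mathtt{DISPATCH}$.** If $K$ is not the top task and $o_K>\kappa$, then $K$ *skips* the epoch and sends nobody. Otherwise let $\kappa'=\max\{0,(1-1/\alpha)\kappa-f_K\}$. If $\nu\ge1$, send $\lfloor p_{K'}\kappa'\rfloor$ robots to the root of each live child $K'$. If $\nu=0$ and $\kappa'\ge f_K$, send one robot to each anchor below the root.
- **$\mathtt{COLLECT}$.** Unless the epoch was skipped, bring all non-sentinel members back to the root of $K$.

Let $\nu(t)$ be the largest $\nu\le I$ such that $2^\nu$ divides $t$.

```
Algorithm 1: SURVEY
for t = 0, ..., M-1:
    create the tasks whose lifetime starts at step t
    for ν = ν(t) down to 0:
        all live tasks of rank ν DISPATCH in parallel
    expand every anchor that a task of rank 0 sent a robot to
    for ν = 0 up to ν(t+1):
        TEST(2^ν)
        all live tasks of rank ν COLLECT in parallel
release all sentinels and let the top task COLLECT
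report success if no anchor has a child in X
```

### 5.3 Analysis and proof of Theorem 6

**Claim 4.** *Every dispatch and collection of rank $\nu$ is feasible and takes $L^{O(1)}\mu2^\nu$ rounds, whether or not (3) holds.*

*Proof.* At a dispatch, all non-sentinel members are at the root of the task: they have just been delivered, have just been collected, or have not left since delivery. At most $f_K-1$ members are sentinels. So at least $\kappa'$ members are available outside the reserve.

Consider an epoch that is not skipped, up to its collection. Only members of the team expand anchors below the root, so there are at most $\kappa2^\nu$ expansions. There are never more than $2\kappa$ forks below the root. For each $i\le\nu$ there are $2^{\nu-i}$ tests with threshold $2^i$. Hence $z$ at the root grows by at most $3L\kappa2^\nu$.

For a task other than the top one, $z\le\kappa2^\nu$ at the start of the epoch. For the top task, we sum the growth over its $\Lambda$ epochs. In both cases $z\le4L\Lambda\kappa2^\nu$.

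The root was an anchor when the task was created. So the active tree below it has height at most $\Lambda2^\nu$, and its side trees come from tests with threshold at most $\Lambda2^\nu$. Claim 3 therefore applies to the reserve, with $h=4\alpha L\Lambda2^\nu$. ∎

**Claim 5.** *Under (3), the top task satisfies $\sum_t\gamma_{\rm top}(t)\le M/(4L)$.*

*Proof.* Fix a rank $\nu$. The own loads of that rank, summed over all steps, are at most the sum of $2^\nu f_K+z_K$ over all epochs and all tasks live at their start.

At the start of an epoch, $\sum_Kf_K$ is one more than the number of forks. A fork $v$ is present then only if $s_v>2^\nu$. If $s_v\le2^I$, it disappears within $2s_v$ steps of its creation, so the epochs that count it have total length at most $3s_v$. Otherwise they have total length at most $M\le\Lambda s_v$. The terms $2^\nu f_K$ thus sum to at most $M+\Lambda\sum_vs_v$.

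Next, $z_K$ is at most the sum of $1+s_v$ over the nodes $v$ that acquire active children below the root of $K$ during its lifetime. Each node is counted for at most one task of rank $\nu$. So the terms $z_K$ sum to at most $\Lambda\sum_v(1+s_v)$.

Summing over ranks and using (4) gives $\sum_ty_{\rm top}(t)\le L(M+2\Lambda L|X|)$. By (3),
$$\sum_t\gamma_{\rm top}(t)\le\frac{6L^2M}{g}+12L^3\Lambda H\le\frac M{4L}.\qquad∎$$

At any step, an anchor lies below the root of exactly one live task of each rank. These tasks $K_I,\dots,K_0$ form its *chain*.

**Claim 6.** *If all tasks in the chain of an anchor have pressure less than 1 at some step, then the anchor is expanded at that step.*

*Proof.* Write $g_\nu$ for the share of $K_\nu$ and $\kappa_\nu$ for its team size. By assumption, $1\le f_{K_\nu}\le o_{K_\nu}<g_\nu/\alpha$. We show by downward induction that
$$\kappa_\nu\ge\big(1-3(I-\nu)/\alpha\big)g_\nu.$$

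This holds for $\nu=I$. If it holds for $\nu$, then $\kappa_\nu\ge g_\nu/2\ge o_{K_\nu}$, so $K_\nu$ does not skip. Its dispatch has
$$\kappa'\ge\big(1-(3(I-\nu)+2)/\alpha\big)g_\nu.$$
For $\nu\ge1$, rounding loses at most $1<g_{\nu-1}/\alpha$, which gives the bound for $\nu-1$. At rank 0 we get $\kappa'\ge(1/2-2/\alpha)g_0\ge f_{K_0}$, so the anchor receives a robot. ∎

*Proof of Proposition 8.* There are $M/2^\nu$ epochs of rank $\nu$, so Claim 4 gives the runtime. The summary, the tasks and the team memberships take $O(g(B+L))$ words. Success is reported exactly when every node is active or pruned, and all such nodes have been visited.

Assume (3), and suppose that some node $x$ ends neither active nor pruned. Then at every step some anchor is a proper ancestor of $x$, and no root in its chain is ever pruned. Let $\Gamma_\nu$ be the pressure of the rank-$\nu$ task of this chain, summed over all steps.

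In the first half of a lifetime, (5) bounds the child's pressure by its parent's. In the second half we use (6). Therefore
$$\Gamma_{\nu-1}\le\Gamma_\nu+M\sqrt{L/\Lambda}\le\Gamma_\nu+\frac M{8L^2}.$$
With Claim 5 this gives $\sum_\nu\Gamma_\nu\le M/2$. So in at least $M/2>H$ steps, no task of the chain has pressure 1. By Claim 6, the anchor moves one edge towards $x$ in each of these steps. This contradicts the height bound in (3), so the procedure succeeds.

Finally, $b$ is never pruned, so it ends as an anchor. Claim 2, with $r=g$ and $h=2^I$, brings all robots to it. ∎

*Proof of Theorem 6.* Proposition 8 defines $\mathtt{CROSS}_j$ from $\mathtt{CROSS}_{j-1}$, with $\mu_j=L^{O(1)}\mu_{j-1}$.

If $k<48L^3$, one wall walk meets the bound. Otherwise run $\mathtt{SURVEY}_\ell$ on the whole tree, without $b$, for $H=1,2,4,\dots$ until it succeeds. Condition (3) holds for some $H=O(n/k+D\log N)$ with $H\le8N$. The total runtime is thus $(\log N)^{O(\ell)}(n/k+D)$.

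At each of the $\ell$ levels of the recursion, simultaneous calls use disjoint groups of robots. The memory is therefore $O(\ell k(B+L)\log N)=O(kN^{1/\ell}\log^3N)$ bits. ∎
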